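# Dating Gradual Changes in High-Dimensional Processes: Hindsight Closes the Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many time series are recorded together, a gradual change often starts in a few of them and moves as it grows. The usual way to date it is to test, at each time point, whether anything has changed so far. For sparse changes in covariances and higher-order moments, tests of optimal power are believed to require super-polynomial time. We show that the dating problem does not inherit this obstacle. By following the change backwards in time, we obtain a polynomial-time estimator that attains the minimax rate for a single moving source, for moments of any order and under temporal dependence. Under a standard type of hardness hypothesis, every efficient procedure that looks only at the past loses a polynomial factor. For a Gaussian covariance change whose motion is stationary, we determine the optimal delay including its constant, and attain it in polynomial time as well.

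## 1 Introduction

Many recordings consist of thousands of simultaneous time series. When such a system begins to change, the change is at first weak and confined to a few components. These need not be the components in which it is eventually noticed. An epileptic seizure, for example, synchronizes a small group of EEG channels and then travels to others. Similarly, financial stress may raise the correlations in one group of assets before it passes to the next. In both cases, one would like to know when the change began.

Vogt and Dette (2015) proposed a general method for this question. They describe the feature of interest by the moments $\mathbb E f(X_{t,T})$, $f\in\mathcal F$. For each rescaled time $u$, they test whether these moments are constant on $[0,u]$ by maximizing a CUSUM statistic over $\mathcal F$. The test outcomes are then aggregated into an estimator of the change point $u_0$, calibrated so that it rarely falls below $u_0$.

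In high dimensions, the maximization becomes the main difficulty. Suppose that the moments of order $r$ change along a direction involving $s$ out of $d$ coordinates. A change of size $a$ can be detected from $n$ observations once $na^2$ is of order $s\log d$. Efficient tests are believed to need $na^2$ of order $s^r$ when $s\ll\sqrt d$. For $r=2$, this is the computational gap of sparse principal component analysis [see Berthet and Rigollet (2013)]. One would expect dating to be at least as hard as testing.

The purpose of this paper is to show that it is easier. Let the size of the change grow like $(u-u_0)^k$, and let it eventually become large enough to be found efficiently. We prove the following.

1. A polynomial-time estimator attains the rate $(s\log(dT)/T)^{1/(2k+1)}$ for every $r$, without knowing $k$ or the motion of the change. The rate is minimax optimal among all estimators when $s\le d^{1/2-\varepsilon}$ and $d$ is at least a power of $T$.
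2. If the static testing problem is hard, then efficient procedures that use only the past cannot substantially improve on $(s^r/T)^{1/(2k+1)}$. The same holds for all efficient estimators if one source of change may be relieved by a second one.
3. For a Gaussian covariance change that passes through the coordinates in a stationary fashion, efficiency does not even cost a constant factor as $\log d/\log T\to\infty$. The change can be traced back to the point where its information rate equals the entropy rate of its motion, and no further.

Only the second statement is conditional. If the direction of the change were fixed, the benefit of hindsight would be obvious: estimate the direction from late data and project onto it. Local stationarity does not fix the direction, however. A Lipschitz change that grows linearly may turn through a right angle each time the distance to $u_0$ is halved. The direction must therefore be learned again and again, at signal strengths where it cannot be found from scratch.

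Work on gradual changes has not, to our knowledge, addressed sparsity and computation. Hušková (1999) treats parametric trends, and Mallik, Banerjee and Sen (2013) obtain the rate $T^{-1/(2k+1)}$ for a univariate mean. Later contributions cover kernel methods, relevant changes, functional data and regression [see Nie and Nicolae (2021), Bastian and Dette (2025), Kirch et al. (2026) and Hušková et al. (2026)]. The high-dimensional results closest to ours concern abrupt changes [see Wang et al. (2021), Moen (2024) and Luo et al. (2026)]. The detection of a mean shift along an unknown path is studied by Arias-Castro et al. (2008).

Several of our tools are borrowed. The tracking step is a truncated power iteration [Yuan and Zhang (2013)], and power iterations have been used to follow drifting principal components [Bienstock et al. (2022)]. The third result is an analogue of threshold saturation in spatially coupled codes [see Kudekar et al. (2011), Donoho et al. (2013) and Barbier et al. (2016)]. There the coupling is designed, whereas here it is supplied by the motion of the change. Our identity (A.4) plays the role of the shift argument of Yedla et al. (2014). The matching lower bound combines fractional moments, as in Kahane and Peyrière (1976), with the idea of revealing a densest substructure, as in Lee et al. (2025).

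Section 2 introduces the model. Sections 3 and 4 construct the estimators, and Section 5 states their properties. Section 6 comments on implementation. All proofs are in the Appendix.

## 2 Model Setting

We observe $X_t=X_{t,T}\in\mathbb R^d$ for $t=1,\dots,T$. The dimension $d$ and the sparsity $s$ may depend on $T$, while $r\ge2$ is fixed. The feature of interest is the moment tensor $\lambda_{t,T}=\mathbb E X_t^{\otimes r}$. Put $\Delta_t=\lambda_{t,T}-\lambda_{1,T}$, with $\Delta_t=0$ for $t\le0$. Let $t_0$ be the last time up to which $\Delta_t$ vanishes, and let $u_0=t_0/T$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a tensor. Coordinates are also called channels.

**Definition 2.1.** The change has a *single source* on a time interval if $\Delta_t=a_tv_t^{\otimes r}$ on that interval, where $a_t\in\mathbb R$ and $v_t$ is a unit vector with at most $s$ nonzero entries.

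The baseline $\lambda_{1,T}$ is unknown and arbitrary. Both the entries and the support of $v_t$ may vary with $t$.

**Example I (an emerging factor).** Let $X_t=Y_t+\xi_tv_t$, where $\{Y_t\}$ is centred and stationary. The scalar $\xi_t$ is centred, independent of $Y_t$ and zero up to time $t_0$. For $r=2$ and $r=3$, the change has a single source with $a_t=\mathbb E\xi_t^r$.

**Example II (a change of shape).** Let $G$ be standard normal. Fix a bounded function $\psi$ with $\mathbb E[\psi(G)G^j]=0$ for $0\le j<r$ and $\mathbb E[\psi(G)G^r]=1$. A suitable polynomial restricted to $[-1,1]$ will do. For small $a$, let $Q_{a,v}$ have density $1+a\psi(\langle v,x\rangle)$ with respect to $N(0,I_d)$. Its moments of order below $r$ are Gaussian, and its $r$-th moment tensor exceeds the Gaussian one by $av^{\otimes r}$. Such laws appear in Diakonikolas et al. (2017).

**Example III (a travelling change).** Let the $X_t$ be independent with laws
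$$X_t\sim N(0,I_d+b_tb_t^\top).\tag{2.1}$$
Each affected channel goes through one *episode*, lasting at most $n$ time points. Let $\Pi$ be a probability law on the set $\Phi$ of 1-Lipschitz functions on $\mathbb R$ that vanish outside $(0,1)$. Episodes start at the points $\tau_j$ of a Poisson process of rate $s/n$ and have independent profiles $\phi_j\sim\Pi$. Those with $-n<\tau_j<T$ are assigned to distinct channels $i_j$, and
$$b_{t,i_j}=\sqrt{\frac{a(t/T)}{s}}\;\phi_j\Big(\frac{t-\tau_j}{n}\Big),\qquad a(u)=c\,(u-u_0)_+^k.\tag{2.2}$$
All other loadings are zero, and (2.1) holds conditionally on the loadings. Here $s$ is the expected number of episodes in progress. The affected channels are completely replaced every $n$ time points. The motion is stationary and only the amplitude changes slowly.

## 3 A Local Measure of Time-Variation

A *probe* is a tensor $p=w_1\otimes\dots\otimes w_{r-1}$ whose factors are $s$-sparse unit vectors. It is a *coordinate probe* if all factors are standard basis vectors. Define
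$$f_p(x)=\langle w_1,x\rangle\cdots\langle w_{r-1},x\rangle\,x,\qquad \Delta_t[p]=\mathbb Ef_p(X_t)-\mathbb Ef_p(X_1).$$
For a single source, $\Delta_t[p]$ is a multiple of $v_t$. The best coordinate probe may give a vector of length only $|a_t|s^{-(r-1)/2}$. In contrast, the probe $w^{\otimes(r-1)}$ gives length at least $2^{1-r}|a_t|$ whenever $|\langle w,v_t\rangle|\ge1/2$.

We estimate these vectors by medians of means. Put $\Lambda=\lceil\log(dT)\rceil$ and $B=2(r+2)\Lambda$. The *admissible lengths* are $m=2^jB\Lambda^2$ with $j\ge1$. Divide a window $I$ of admissible length into $2B$ equal blocks and average $f_p(X_t)$ over each odd block. Let $\hat\mu(I,p)$ be the coordinatewise median of the $B$ averages.

Given a reference window $I^\circ$ of the same length, form $\hat\mu(I,p)-\hat\mu(I^\circ,p)$. Keep its $s$ entries of largest modulus, set the others to zero, and call the result $\hat D$. We call $I$ *significant* if
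$$|\hat D|\ge30\sqrt s\,\delta_m,\qquad \delta_m=8\sigma\sqrt{2B/m},\tag{3.1}$$
where $\sigma$ is the noise level in condition (C2) below.

## 4 Estimating the Gradual Change Point $u_0$

### 4.1 Backward tracking

Let $u_*\in(0,1)$ be a known lower bound on $u_0$, and put $K=\lceil4/u_*\rceil$. A *track* starts from a time $t$, a coordinate probe $p$ and the reference position $t^\circ=0$. It repeats two steps.

*Step 1.* Go through the admissible $m$ with $t-Km\ge u_*T$ in increasing order. Compute $\hat D$ for $I=(t-2m,t-m]$ and $I^\circ=(t^\circ+m,t^\circ+2m]$, and stop at the first significant window. If there is none, the track ends.

*Step 2.* Record the time $t-m$ and put $w=\hat D/|\hat D|$. Replace $(t,t^\circ,p)$ by $(t-Km,\;t^\circ+2m,\;w^{\otimes(r-1)})$.

We run one track for each starting time and each coordinate probe. The estimator $\hat u_0$ is the smallest recorded time divided by $T$. If nothing is recorded, then $\hat u_0=1$.

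### 4.2 A refinement for Gaussian covariances

Tracking uses each window once, which loses a constant factor. In model (2.1) we avoid this loss by collecting the evidence on a channel over its whole episode.

Fix $\varepsilon\in(0,1/4)$ and put $M=\lceil(\log T)^{1/3}\rceil$. For a given $m$, divide time into *cells* of length $m$. A *window* $W$ is now a union of $M+1$ consecutive cells within the sample. Each channel is *enrolled* at most once, together with the first window that qualifies it.

*Step 1.* Enrol every channel $i$ for which some window satisfies
$$\sum_{t\in W}(X_{t,i}^2-1)>4\sqrt{Mm\log d}+4\log d.\tag{4.1}$$
This is the diagonal thresholding of Johnstone and Lu (2009).

*Step 2.* Perform $T$ rounds of the following. For each cell $J$, let $A_J$ be the set of enrolled channels whose window is within distance $Mm$ of $J$. Put $\hat\Sigma_J=m^{-1}\sum_{t\in J}X_tX_t^\top$, and let $w_J$ be a leading unit eigenvector of its restriction to $A_J$. For each channel $i$ not yet enrolled, compute
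$$Z_{J,i}=\frac{\sqrt m\,(\hat\Sigma_Jw_J)_i}{(w_J^\top\hat\Sigma_Jw_J)^{1/2}},$$
with $w_J=0$ and $Z_{J,i}=0$ if $A_J$ is empty. Enrol $i$ if some window satisfies
$$\sum_{J\subset W}Z_{J,i}^2>2(1+\varepsilon)\log d.\tag{4.2}$$

We run this procedure separately for each $m\le T$. The estimator $\tilde u_0$ is the smallest right endpoint of an enrolled window divided by $T$, or $1$ if there is none. It uses no knowledge of $s$, $n$, $\Pi$, $c$ or $k$.

## 5 Asymptotic Properties

### 5.1 Assumptions

For the tracking estimator we assume the following, with constants independent of $T$.

- **(C1)** The absolute regularity coefficients satisfy $\beta(j)\le C_\beta d^{C_\beta}e^{-j/C_\beta}$.
- **(C2)** For every interval $I$, probe $p$ and coordinate $i$, we have $\operatorname{Var}\big(\sum_{t\in I}f_p(X_t)_i\big)\le\sigma^2|I|$.
- **(C3)** $u_0\ge u_*$.

The power of $d$ in (C1) accommodates processes such as $d$ independent autoregressions. Condition (C2) holds if the strong mixing coefficients decay exponentially, uniformly in $d$, and sparse projections have bounded moments of some order above $2r$. The noise need not be stationary, even before $t_0$.

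### 5.2 Convergence of the estimator $\hat u_0$

Our first result requires no particular growth or speed. Put $\eta_0=2^{-r}/10$ and
$$\ell_t(q)=\big\lceil C_0\max\{\Lambda^3,\ \sigma^2q\Lambda/\|\Delta_t\|^2\}\big\rceil,$$
where $C_0$ is a sufficiently large constant depending only on $r$ and $u_*$. We say that the change is *$q$-resolved at $t$* if $\Delta_t\neq0$ and
$$\sum_{t-\ell_t(q)<t'\le t}\|\Delta_{t'}-\Delta_{t'-1}\|\le\eta_0\|\Delta_t\|.$$
In words, the change stays nearly constant long enough to accumulate a squared signal-to-noise ratio of order $q\Lambda$.

**Theorem 5.1.** *Assume (C1)–(C3). With probability tending to one, uniformly over these processes, the following statements hold.*

*(a) $\hat u_0\ge u_0$.*

*(b) Suppose that the change has a single source on $(t_0,t_2]$, is $s^r$-resolved at $t_2$, and is $s$-resolved at every $t\in[t_1,t_2]$, where $t_1\le t_2-\ell_{t_2}(s^r)$. Then*
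$$T\hat u_0\le t_1+\max_{t_1\le t\le t_2}\ell_t(s).$$

The computational threshold $s^r$ thus has to be reached at one time point only. Elsewhere the statistical threshold $s$ suffices.

To obtain a rate, fix $k\ge1$ and $c,\omega>0$. Let $\mathcal G$ be the class of processes that satisfy (C1)–(C3) and $u_0\le1-c$, and whose change has a single source on $(t_0,t_0+cT]$ with
$$\|\Delta_t\|\ge c\Big(\frac{t-t_0}{T}\Big)^k,\qquad \|\Delta_t-\Delta_{t-1}\|\le\frac{\omega\,\|\Delta_t\|}{t-t_0}\tag{5.1}$$
on that interval. For $k=1$, the second inequality follows from the first whenever $\Delta_t$ is Lipschitz in rescaled time, which is the usual consequence of local stationarity.

**Corollary 5.2.** *If $s^r\Lambda=o(T)$ and $\Lambda\le T^{1/4}$, then for some constant $C$,*
$$\inf_{\mathcal G}\ \mathbb P\Big(0\le\hat u_0-u_0\le C\Big(\frac{s\log(dT)}{T}\Big)^{1/(2k+1)}\Big)\to1.$$

In the next two theorems, $c$ is sufficiently small and $\omega,\sigma$ are sufficiently large, depending only on $r$, $k$ and $u_*$.

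**Theorem 5.3.** *Let $d\to\infty$, $2\le s\le d^{1/2-\varepsilon}$ for some $\varepsilon>0$, and $s\log d=o(T)$. There is $c_1>0$ such that every estimator $\check u$ satisfies*
$$\sup_{\mathcal G}\ \mathbb P\Big(|\check u-u_0|\ge c_1\Big(\frac{s\log d}{T}\Big)^{1/(2k+1)}\Big)\ge\frac12-o(1).$$

The two rates agree when $\log T=O(\log d)$.

### 5.3 The need for hindsight

An *alarm rule of level $\alpha$* is a stopping time $\hat t$ such that $\mathbb P(\hat t\le t)\le\alpha$ whenever there is no change up to $t$. Consider tests of constancy on the intervals $[0,u]$, each based on the data in its interval, with simultaneous level $\alpha$. Their first rejection is an alarm rule, and the integral of their acceptances is at least as large. Lower bounds for alarm rules therefore apply to every estimator built in this way.

The underlying *static problem* is to decide whether $n$ independent observations come from $N(0,I_d)$ or from $Q_{a,z}$. Here $z$ has entries $s^{-1/2}$ on a uniformly random set of $s$ coordinates and is zero elsewhere. For $r=2$, we use $N(0,I_d+azz^\top)$ in place of $Q_{a,z}$.

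**(H)** *For every $\varepsilon>0$, if $d^\varepsilon\le s\le d^{1/2-\varepsilon}$, $n\le d^{1/\varepsilon}$, $a\to0$ and $na^2\le s^{r-\varepsilon}$, then the power of any randomized polynomial-time test for the static problem exceeds its size by at most $o(1)$.*

For $r=2$, this is the usual hardness hypothesis for sparse principal components. It is supported by reductions from the planted clique problem [see Berthet and Rigollet (2013), Gao et al. (2017) and Brennan and Bresler (2019)]. Let $\mathcal G_2$ be defined like $\mathcal G$, except that $\Delta_t$ may be a sum of two terms of the form $av^{\otimes r}$.

**Theorem 5.4.** *Assume (H). Let $d^\varepsilon\le s\le d^{1/2-\varepsilon}$ and $s^r\le T\le d^{1/\varepsilon}$, and put $h=(s^{r-\varepsilon}/T)^{1/(2k+1)}$.*

*(a) Every polynomial-time alarm rule of level $\alpha$ satisfies $\inf_{\mathcal G}\mathbb P(\hat t/T\le u_0+h)\le\alpha+o(1)$.*

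*(b) Every polynomial-time estimator satisfies $\sup_{\mathcal G_2}\mathbb P(|\check u-u_0|\ge h/2)\ge1/2-o(1)$.*

By (a), hindsight gains a power of $s$. By (b), the single source in Corollary 5.2 cannot be replaced by two.

### 5.4 The exact delay

We now turn to Example III, with $u_0\in(0,1)$, $c>0$, $k\ge1$ and $\Pi$ fixed. Let $e(\phi)=\int\phi^2$ and
$$\Gamma=\sup_{\mathcal B\subset\Phi,\ \Pi(\mathcal B)>0}\frac{\big(\int_{\mathcal B}e\,d\Pi\big)^2}{\Pi(\mathcal B)},$$
which we assume to be positive. Define the critical amplitude and the critical delay by
$$a^*=\Big(\frac{4s\log d}{n\Gamma}\Big)^{1/2},\qquad h^*=(a^*/c)^{1/k}.\tag{5.2}$$
To interpret these quantities, consider the episodes with profiles in $\mathcal B$. Over $n$ time points they carry Kullback–Leibler information of about $\frac14na^2(\int_{\mathcal B}e\,d\Pi)^2$. Naming their channels costs entropy $s\Pi(\mathcal B)\log d$. Thus $a^*$ is the smallest amplitude at which some part of the change supplies enough information to identify its own channels. We assume

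- **(C4)** $s\ge(\log T)^2$, $\ s^2\log d=o(n)$, $\ n\log T=o(h^*T)$ and $d\ge T^{40/\varepsilon^3}$.

The second requirement makes the change visible at the end of the sample. The third says that the affected channels are replaced many times during the delay. For example, one may take $k=1$, $s=T^{0.1}$, $n=T^{0.3}$ and $d$ a large power of $T$.

Call an estimator *valid at level $\alpha$* if it underestimates the change point with probability at most $\alpha+o(1)$, uniformly over all loading sequences in (2.1).

**Theorem 5.5.** *Assume (C4).*

*(a) The polynomial-time estimator $\tilde u_0$ is valid at level $0$. In Example III, for every assignment of episodes to channels,*
$$\mathbb P\big(0\le\tilde u_0-u_0\le(1+2\varepsilon)h^*\big)\to1.$$

*(b) Let the assignment be uniformly random. Every estimator $\check u$ that is valid at level $\alpha$, whatever its running time, satisfies*
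$$\mathbb P\big(\check u-u_0<(1-2\varepsilon)h^*\big)\le\alpha+o(1).$$

When $\log d/\log T\to\infty$, the number $\varepsilon$ may be taken arbitrarily small. The statistical and the polynomial-time delay then have the same leading constant.

We close with unconditional evidence that this constant is out of reach without hindsight. Following Brennan et al. (2021), a statistic has *degree $D$* if it is a sum of square-integrable functions of at most $D$ observations each. Let $\mathbb E_0$ refer to standard normal data.

**Proposition 5.6.** *Every statistic $S$ of degree $D$ satisfies $|\mathbb ES-\mathbb E_0S|\le o(1)(\operatorname{Var}_0S)^{1/2}$ in each of the following situations.*

*(a) The data follow the alternative of the static problem, with $a\to0$, $s^2\le d$ and $na^2D^{r-1}=o(s^r)$.*

*(b) The data are those of Theorem 5.5(b) up to a time $u$ with $n\,a(u)^2D=o(s^2)$. Here we condition on the episodes, outside an event of probability $o(1)$.*

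Part (a) supports (H) for every $r$. By (b), such statistics of the past have no asymptotic signal at delays $o\big(h^*\{s/(D\log d)\}^{1/(2k)}\big)$.

## 6 Implementation

The windows examined by one track have total length $O(T)$. A track therefore costs $O(dT)$ arithmetic operations, and $\hat u_0$ costs $O(d^rT^2)$. The exponent does not depend on $s$. The only inputs are upper bounds on $s$ and $\sigma$ and a lower bound on $u_0$.

The estimator $\tilde u_0$ requires at most $T^3$ eigenvector computations. The proof uses only that $w_J$ maximizes the Rayleigh quotient up to $o(a^*)$, so numerical eigenvectors suffice. The numerical constants in both procedures were chosen to keep the proofs short, and we have not studied finite sample performance.

## Appendix

The letter $C$ denotes a constant that may change from line to line, and $T$ is taken sufficiently large.

### Auxiliary Results

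We use four standard facts.

**(F1)** If $N$ blocks of observations are separated by gaps of length at least $j$, their joint law is within total variation $(N-1)\beta(j)$ of the product of their laws. This follows from the definition of $\beta$ by induction.

**(F2)** Let $\Omega$ be the size of the intersection of two independent uniform $N$-subsets of a $d$-set. Then $\mathbb Ee^{x\Omega}\le\exp(N^2e^x/d)$ for $x\ge0$, because $\mathbb E\binom{\Omega}{j}\le\binom Nj(N/d)^j$.

**(F3)** Let $G,G'$ be jointly standard normal with correlation $\rho$. If $g(G)$ is uncorrelated with all polynomials in $G$ of degree below $j$, then $|\operatorname{Cov}(g(G),g(G'))|\le|\rho|^j\operatorname{Var}g(G)$. This follows from the Hermite expansion.

**(F4)** Let $L$ be the likelihood ratio of $N(0,\Sigma_1)$ to $N(0,\Sigma_0)$, and let $x_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1-I_d$. For $0<\gamma<1$ and $\max|x_i|<1$,
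$$\log\mathbb E_{\Sigma_0}L^{1+\gamma}=-\tfrac12\sum_i\{\gamma\log(1+x_i)+\log(1-\gamma x_i)\}.$$
If both matrices tend to $I_d$ in operator norm, this equals $(1+o(1))\gamma(1+\gamma)\|\Sigma_1-\Sigma_0\|^2/4$. Moreover, for $|b|,|b'|<1$, the likelihood ratios of $N(0,I_d+bb^\top)$ and $N(0,I_d+b'b'^\top)$ to $N(0,I_d)$ have inner product $(1-\langle b,b'\rangle^2)^{-1/2}$.

**Lemma A.1.** *Under (C1)–(C3), the following holds with probability tending to one. For every triple $(I,I^\circ,p)$ examined by any track, the vector $g=\hat\mu(I,p)-\hat\mu(I^\circ,p)$ satisfies*
$$\min_{t'\in I}\Delta_{t'}[p]_i-\delta_m\le g_i\le\max_{t'\in I}\Delta_{t'}[p]_i+\delta_m\qquad\text{for all }i.\tag{A.1}$$

**Proof.** Fix the starting time, the starting probe, a current time $t$ and a length $m$. These determine $t^\circ$, since the reference position advances by $2/K$ times the distance travelled. In particular $t^\circ+2m\le2T/K\le u_*T/2$, so $I^\circ$ precedes the change.

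Whether the track reaches $t$, and its probe at that moment, depend only on the observations in $[1,t^\circ]$ and $(t,T]$. These two stretches and the $2B$ blocks used in $I$ and $I^\circ$ are separated by gaps of length at least $\Lambda^2$. By (F1), we may treat them as independent at a cost of $(2B+1)\beta(\Lambda^2)$ in probability. This is smaller than any power of $(dT)^{-1}$.

Condition on the two outer stretches. By (C2) and Chebyshev's inequality, a given coordinate of a block average deviates from its mean by more than $\delta_m/2$ with probability at most $1/16$. At least half of the $B$ averages do so with probability at most $2^B16^{-B/2}=2^{-B}$. If this happens in neither window, (A.1) holds for that coordinate. A union bound over at most $2T^3d^r$ events completes the proof. ∎

**Lemma A.2.** *Suppose that (A.1) holds and that a track is at time $t$ with probe $p$. Let $y=\Delta_t[p]$ be nonzero and $s$-sparse. Let $\ell<t-t_0$ be an integer such that*
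$$V(p):=\sum_{t-\ell<t'\le t}|\Delta_{t'}[p]-\Delta_{t'-1}[p]|\le\frac{|y|}{20},\qquad \ell\ge C_1\max\Big\{\Lambda^3,\frac{\sigma^2s\Lambda}{|y|^2}\Big\},$$
*where $C_1=C_1(r,u_*)$ is large. Then the track finds a significant window, moves back by at most $\ell$, and obtains a vector $w$ with $\big|w-y/|y|\big|\le2/5$.*

**Proof.** Consider an examined length $m\le\ell/K$. By (A.1), $|g_i-y_i|$ is at most $\delta_m$ plus the total variation of $\Delta_{t'}[p]_i$ on $[t-\ell,t]$. By Minkowski's inequality, the vector of these variations has norm at most $V(p)$.

Let $U$ be the union of the supports of $y$ and $\hat D$. Since $\hat D$ is a best $s$-sparse approximation of the restriction $g_U$,
$$|\hat D-y|\le2|g_U-y|\le|y|/10+3\sqrt s\,\delta_m.$$
For large $C_1$, some admissible $m\le\ell/K$ has $40\sqrt s\,\delta_m\le|y|$. If this length is examined, it is significant. Hence Step 1 stops at a length $m\le\ell/K$.

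At that length, (3.1) gives $|\hat D-y|\le(|y|+|\hat D|)/10$. The two normalized vectors are then at distance at most $2|\hat D-y|/\max\{|y|,|\hat D|\}\le2/5$. ∎

### Proof of Theorem 5.1 and Corollary 5.2

We work on the event of Lemma A.1. A window $I\subset[1,t_0]$ has $|\hat D|\le\sqrt s\,\delta_m$ and is not significant. This proves (a).

For (b), suppose that the change is $q$-resolved at $t\le t_2$, and let $t-\ell_t(q)\le t'\le t$. Then $\|\Delta_{t'}-\Delta_t\|\le\eta_0|a_t|$, so $t'>t_0$. The distance from $v_t^{\otimes r}$ to the line spanned by $v_{t'}^{\otimes r}$ is at most $\eta_0$. Therefore
$$|\langle v_t,v_{t'}\rangle|\ge\langle v_t,v_{t'}\rangle^{2r}\ge1-\eta_0^2\ge9/10.\tag{A.2}$$

*The first move.* Put $a=a_{t_2}$ and define $V(p)$ with $t=t_2$ and $\ell=\ell_{t_2}(s^r)$. At most $s^{r-1}$ coordinate probes have $\Delta_{t_2}[p]\ne0$. Summing over them gives $\sum_p|\Delta_{t_2}[p]|^2=a^2$, and Minkowski's inequality gives $\sum_pV(p)^2\le\eta_0^2a^2$. Hence one of them satisfies
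$$|\Delta_{t_2}[p]|^2\ge\tfrac12\big\{a^2s^{1-r}+V(p)^2/\eta_0^2\big\}.$$
As $\sqrt2\,\eta_0\le1/20$, Lemma A.2 applies to the track started from $(t_2,p)$. By (A.2), it arrives at a time $t\ge t_1$ with $|\langle w,v_t\rangle|\ge9/10-2/5=1/2$.

*Later moves.* Suppose that the track is at $t\ge t_1$ with $|\langle w,v_t\rangle|\ge1/2$. Then $|y|\ge2^{1-r}|a_t|$. With $\ell=\ell_t(s)$ we have $V(p)\le\eta_0|a_t|\le|y|/20$. Lemma A.2 and (A.2) show that the track moves again and retains an inner product of at least $1/2$. Eventually it moves from some $t\ge t_1$ to a time below $t_1$. Then $T\hat u_0\le t<t_1+\ell_t(s)$, which proves (b).

For the corollary, iterate the second inequality in (5.1). For small $x>0$, the variation of $\Delta$ over the last $x(t-t_0)$ points before $t$ is at most $Cx\|\Delta_t\|$. Thus there is a constant $x_0\in(0,1/2)$ such that the change is $q$-resolved whenever $\ell_t(q)\le x_0(t-t_0)$. By the first inequality in (5.1) and $\Lambda\le T^{1/4}$, this holds once $t-t_0\ge CT(q\Lambda/T)^{1/(2k+1)}$.

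Apply (b) with $t_2=t_0+\lfloor cT\rfloor$ and $t_1=t_0+\lceil CT(s\Lambda/T)^{1/(2k+1)}\rceil$. Since $\ell_t(s)\le t_1-t_0$ on $[t_1,t_2]$, the corollary follows. ∎

### Proof of Theorem 5.3

Let $t_0=\lceil u_*T\rceil$ and $j=t-t_0$. For an integer $N=o(T)$, define
$$a_t=2c\,(j_+/T)^k,\qquad a_t'=2c\,\big(\min\{j_+,2(j-N)_+\}/T\big)^k.\tag{A.3}$$
These amplitudes start at $t_0$ and $t_0+N$, respectively, and agree for $j\ge2N$.

Let $z$ be a unit vector with equal positive entries on a uniform $(s-1)$-subset of $\{2,\dots,d\}$. Put $v_t=z\cos\vartheta_t+e_1\sin\vartheta_t$, where $e_1$ is the first basis vector. The angle $\vartheta_t$ is zero for $j\le2N$, increases linearly to $\pi/2$ at $j=3N$, and then stays constant. Consider independent observations with laws $Q_{a_t,v_t}$, or with laws $Q_{a_t',v_t}$. During the rotation, $\|v_t^{\otimes r}-v_{t-1}^{\otimes r}\|\le r\pi/(2N)$. Hence both processes belong to $\mathcal G$ for every $z$. Let $P$ and $P'$ be their mixtures over $z$.

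We compare both with the product law $\bar P$ whose $t$-th factor has density
$$\bar q_t(x)=1+a_t\,\mathbb E\psi(x_1\sin\vartheta_t+G\cos\vartheta_t)\ge1/2$$
with respect to $N(0,I_d)$. This law is unchanged if $a_t$ is replaced by $a_t'$, because $\bar q_t=1$ for $j\le2N$.

Let $q_{t,z}$ be the density of $Q_{a_t,v_t}$. It equals $\bar q_t$ for $j\ge3N$. For the other times, conditioning on $x_1$ and using (F3) gives
$$\mathbb E_0\big[q_{t,z}\,q_{t,z'}/\bar q_t\big]\le1+Ca_t^2\langle z,z'\rangle.$$
Writing $\Omega$ for the overlap of two independent supports, we obtain
$$1+\chi^2(P,\bar P)\le\mathbb E\exp\big(CN^{2k+1}T^{-2k}\,\Omega/s\big).$$
Take $N=\lceil2c_1T(s\log d/T)^{1/(2k+1)}\rceil$, with $c_1$ so small that the exponent is at most $\varepsilon\Omega\log d$. By (F2), the right-hand side is at most $\exp(s^2d^\varepsilon/(d-1))$, which tends to one. The same bound holds for $P'$. Thus $P$ and $P'$ merge in total variation, while their change points differ by $N/T$. ∎

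### Proof of Theorem 5.4

Use (A.3) with $N=\lceil hT\rceil$. Consider the static problem with $n=2N$ and $a=2c(2N/T)^k$. Then $a\to0$ and $na^2\le s^{r-\varepsilon/2}$, so (H) applies, also in dimension $d-1$. A static observation can be *thinned* to any amplitude $\tilde a\le a$: keep it with probability $\tilde a/a$, and otherwise replace it by fresh standard normal noise.

(a) Give the alarm rule $t_0$ standard normal observations, followed by $N$ static observations thinned to the amplitudes $a_t$. Reject if an alarm occurs. This test has size at most $\alpha$. Under the alternative, given $z$, the data are the initial part of a process in $\mathcal G$. By (H), the alarm probability averaged over $z$ is at most $\alpha+o(1)$. The same bound then holds for some $z$.

(b) Generate the first coordinate with density $1+a_t'\psi$ relative to $N(0,1)$. Independently, for $0<j\le2N$, fill the other coordinates with static observations thinned to $a_t-a_t'$. At all other times fill them with standard normal noise.

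Under the null, this is a process in $\mathcal G$ with change point $t_0+N$. Under the alternative,
$$\Delta_t=a_t'e_1^{\otimes r}+(a_t-a_t')z^{\otimes r}.$$
Here $\|\Delta_t\|\ge a_t/\sqrt2$ and $\|\Delta_t-\Delta_{t-1}\|\le Ca_t/j$, so the process lies in $\mathcal G_2$ and has change point $t_0$. By (H), the two error probabilities of the test $1(T\check u<t_0+N/2)$ sum to at least $1-o(1)$. Each error entails an estimation error of at least $h/2$. ∎

### Proof of Theorem 5.5

Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$. Since $\Phi$ is compact in the supremum norm, it can be partitioned into finitely many *types* of diameter at most $\eta$. We discard types of probability zero. Type $\nu$ has probability $\pi_\nu$, a representative $\phi_\nu$ and energy $e_\nu=e(\phi_\nu)$. Within a type, $|\phi^2-\phi_\nu^2|\le\eta$.

Take the cell length $m=\lceil n/M\rceil$. Since $s/M\gg\log T$, Chernoff's bound shows that, with probability tending to one, every cell in $[-6n,T+6n]$ contains $(1+o(1))\pi_\nu sm/n$ starting points of type $\nu$. We condition on such episodes. Then fewer than $T/2$ channels are affected, and $|b_t|^2\le Ca(t/T)$.

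**Proof of (a).** *Step 1: no false enrolments.* This step holds for arbitrary loadings and all cell lengths. Suppose that $b_{t,i}=0$ for all $t\in W$. The variables $X_{t,i}$, $t\in W$, are then standard normal and independent of each other and of all other channels. The bound $\mathbb P(\chi^2_N-N>2\sqrt{Nx}+2x)\le e^{-x}$ shows that (4.1) has probability at most $d^{-2}$.

Until $i$ is enrolled, the procedure coincides with the one run without channel $i$. Given that run, the variables $Z_{J,i}$, $J\subset W$, of any fixed round are independent, and each is standard normal or zero. Since $M=o(\log d)$, (4.2) has probability at most $d^{-1-\varepsilon/2}$.

There are at most $dT^3$ choices of channel, cell length, window and round. By (C4), with probability tending to one, every enrolled channel has a nonzero loading somewhere in its window. This proves validity. In Example III, it also shows that fewer than $T$ channels are enrolled, so the last round enrols none.

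*Step 2: two further events.* Let $U_J$ be the set of channels whose episodes start within $5n$ of the cell $J$. Then $|U_J|\le Cs$, and $A_J\subset U_J$ by Step 1. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^{U_J}$ gives
$$\big\|(\hat\Sigma_J-\mathbb E\hat\Sigma_J)_{U_J\times U_J}\big\|_{\rm op}\le C\sqrt{s/m}=o(a^*)$$
for all $J$, except on an event of probability at most $2Te^{-s}$.

Choose a set $\mathcal B$ that attains $\Gamma$ up to $\eta$ and on which $e$ is bounded away from zero. Choose the partition so that $\mathcal B$ is a union of types. For the rest of (a), $\nu$ ranges over these types.

Call a cell *eligible* if it is the first cell of a window. An episode starting in an eligible cell is contained in that window. Consider the episodes with profiles in $\mathcal B$ that start in the last $3M$ eligible cells. For each of them, $\sum_tb_{t,i}^2$ is at least of order $n/s$, and $n/s\gg\sqrt{n\log d}$. By Bernstein's inequality, all of them satisfy (4.1) with probability tending to one. The rest of the argument is deterministic on these events.

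*Step 3: the front.* Put $t^+=T(u_0+(1+\varepsilon)h^*)$ and suppose that $T\tilde u_0>t^++5n$. Then no episode starting before $t^++2n$ is enrolled.

Call an eligible cell *$\nu$-full* if, at termination, at least a fraction $1-\eta$ of the type $\nu$ episodes starting there are enrolled. Let $J_\nu$ be the last eligible cell that is not $\nu$-full, and let $z_\nu$ be its right endpoint. This cell lies after $t^+$ and before the last $3M$ eligible cells. Define
$$x(t)=\sum_\nu\pi_\nu\int_{-\infty}^{(t-z_\nu)/n}\phi_\nu^2,\qquad E_\nu=\frac1n\int\phi_\nu^2\Big(\frac{t-z_\nu}{n}\Big)x(t)\,dt.$$
Wherever the points $z_\nu$ lie,
$$\sum_\nu\pi_\nu E_\nu=\int x'(t)\,x(t)\,dt=\frac12\Big(\sum_\nu\pi_\nu e_\nu\Big)^2.\tag{A.4}$$
Dividing by $\sum_\nu\pi_\nu=\Pi(\mathcal B)$, we find a type with $E_\nu\ge\Gamma/2-C\eta$. Fix it, and let $W$ be the window beginning with $J_\nu$. Let $a$ be the amplitude at the left end of $W$. Then $a\ge(1+\varepsilon)a^*$. Since $n=o(h^*T)$, the amplitude is $(1+o(1))a$ throughout $W$.

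*Step 4: the front must advance.* For a cell $J\subset W$, let $t_J$ be its right endpoint and put $b_J=b_{t_J}$. The profiles are Lipschitz, so $|b_{t,i}-b_{J,i}|=o(\sqrt{a/s})$ uniformly for $t\in J$. Consequently, on $A_J\times A_J$,
$$\hat\Sigma_J=I+b_Jb_J^\top+o(a)$$
in operator norm. Every enrolled channel that is active in $J$ belongs to $A_J$. A Riemann sum over the full cells therefore gives $\sum_{i\in A_J}b_{J,i}^2\ge a(x(t_J)-C\eta)$. Since $w_J$ maximizes the Rayleigh quotient,
$$\langle b_J,w_J\rangle^2\ge a\,(x(t_J)-C\eta),\qquad w_J^\top\hat\Sigma_Jw_J\le1+Ca.\tag{A.5}$$

At least $\eta\pi_\nu s/(2M)$ episodes of type $\nu$ start in $J_\nu$ and are not enrolled. For their channels,
$$(\hat\Sigma_Jw_J)_i=b_{J,i}\langle b_J,w_J\rangle+o(a/\sqrt s)+\zeta_{J,i},$$
where $\zeta_J=(\hat\Sigma_J-\mathbb E\hat\Sigma_J)w_J$. The operator norm bound gives $m\sum_{i\in U_J}\zeta_{J,i}^2\le Cs$, regardless of how $w_J$ depends on the data. Summing over $J\subset W$, we see that one of these channels satisfies
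$$m\sum_{J\subset W}\zeta_{J,i}^2\le\frac{CM^2}{\eta\pi_\nu}=o(\log d)=o(na^2/s).$$
For this channel, (A.5) and another Riemann sum yield
$$m\sum_{J\subset W}b_{J,i}^2\langle b_J,w_J\rangle^2\ge\frac{na^2}{s}(E_\nu-C\eta).$$
The function $a^2/(1+Ca)$ is increasing and $a^*\to0$. The triangle inequality and (5.2) thus give
$$\sum_{J\subset W}Z_{J,i}^2\ge\frac{na^2}{s(1+Ca)}\Big(\frac\Gamma2-C\eta\Big)\ge2(1+\varepsilon)^2(1-C\eta)\log d.$$
For small $\eta$, this exceeds the threshold in (4.2). The channel would have been enrolled in the last round, which is a contradiction. Hence $T\tilde u_0\le t^++5n$, and (a) follows. ∎

**Proof of (b).** Put $t^-=T(u_0+(1-\varepsilon)h^*)$ and call an episode *early* if $\tau_j\le t^--n$. For a set $A$ of episodes, let $b_{t,A}$ contain only their loadings, and define
$$\mathcal I(A)=\frac14\sum_t|b_{t,A}|^4.$$
This quantity does not depend on the assignment to channels.

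*Step 1: early episodes carry little information.* Let $A$ consist of early episodes, and let $A_\nu$ be those of type $\nu$. Put $x_\nu(t)=s^{-1}\sum_{j\in A_\nu}\phi_j^2((t-\tau_j)/n)$ and $\bar e_\nu=e_\nu+2\eta$. The cell counts and Riemann sums give
$$\max_tx_\nu(t)\le\pi_\nu\bar e_\nu,\qquad\sum_tx_\nu(t)\le n\bar e_\nu|A_\nu|/s.$$
Write $l_\nu=|A_\nu|/\pi_\nu$. In each product $x_\nu x_{\nu'}$, bound one factor by its maximum and sum the other, choosing the better order. This yields
$$\sum_t\Big(\sum_\nu x_\nu(t)\Big)^2\le\frac ns\sum_{\nu,\nu'}\pi_\nu\bar e_\nu\,\pi_{\nu'}\bar e_{\nu'}\min\{l_\nu,l_{\nu'}\}=\frac ns\int_0^\infty\Big(\sum_{\nu:\,l_\nu>y}\pi_\nu\bar e_\nu\Big)^2dy.$$
By the definition of $\Gamma$, the integrand is at most $(\Gamma+C\eta)\sum_{\nu:\,l_\nu>y}\pi_\nu$. The integral is therefore at most $(\Gamma+C\eta)|A|$. Up to time $t^-$, the amplitude is at most $(1-\varepsilon)a^*$. For small $\eta$, we conclude that
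$$\mathcal I(A)\le(1-\varepsilon)|A|\log d.\tag{A.6}$$

*Step 2: the revealed episodes.* Put $\gamma=\varepsilon/2$. Among the sets that contain all episodes which are not early, let $R$ maximize $\mathcal I(R)-(1-\gamma)|R|\log d$. Then
$$\mathcal I(R\cup A)-\mathcal I(R)\le(1-\gamma)|A|\log d\quad\text{for every }A\text{ disjoint from }R.\tag{A.7}$$
We claim that $R$ does not reach far below $t^-$. For $z\le t^--n$, let $R_z=\{j\in R:\tau_j\le z\}$. By maximality,
$$(1-\gamma)|R_z|\log d\le\mathcal I(R)-\mathcal I(R\setminus R_z)=\mathcal I(R_z)+\frac12\sum_t|b_{t,R_z}|^2|b_{t,R\setminus R_z}|^2.$$
Only episodes in $R_z\setminus R_{z-n}$ contribute to the last sum, and each contributes at most $Cna^{*2}/s\le C\log d$. Together with (A.6), this gives
$$\gamma|R_z|\le C\,(|R_z|-|R_{z-n}|).$$
Thus $|R_z|$ decreases geometrically as $z$ decreases in steps of $n$. Since $|R|\le T$, no episode of $R$ starts before $t^--Cn\log T$.

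Condition on the channels of the episodes in $R$. Let $P_R$ be the law in which only these episodes are present. By (C4), its change point is at least $u_0+(1-2\varepsilon)h^*$. Validity implies
$$P_R\big(\check u<u_0+(1-2\varepsilon)h^*\big)\le\alpha+o(1).$$
It remains to show that the true mixture is close to $P_R$.

*Step 3: a fractional moment.* For an assignment $\kappa$ of some of the remaining episodes to free channels, let $P_\kappa$ be the law with these episodes added. Put $L_\kappa=dP_\kappa/dP_R$. The covariance matrices differ only up to time $t^-$, where they are $I_d+o(1)$ in operator norm. If $\kappa$ assigns the set $A$, their squared Frobenius distance is $|b_{t,R\cup A}|^4-|b_{t,R}|^4$. Hence (F4) and (A.7) give, uniformly in $\kappa$,
$$\mathbb E_RL_\kappa^{1+\gamma}\le d^{\gamma(1-\gamma^2/2)|A|}.\tag{A.8}$$

The likelihood ratio $L$ of the mixture is the average of $L_{\iota'}$ over complete assignments $\iota'$. Thus $\mathbb E_RL^{1+\gamma}$ is the average of $\mathbb E_\iota L^\gamma$ over complete assignments $\iota$. Fix $\iota$, and let $\kappa$ be the part of $\iota'$ that lands in the channels used by $\iota$. Under $P_\iota$, the channels used by neither $R$ nor $\iota$ are independent noise. Integrating them out turns $L_{\iota'}$ into $L_\kappa$. Jensen's inequality and the subadditivity of $x^\gamma$ give
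$$\mathbb E_\iota L^\gamma\le\sum_\kappa p_\kappa^\gamma\,\mathbb E_\iota L_\kappa^\gamma,$$
where $p_\kappa$ is the probability that a uniform $\iota'$ produces $\kappa$.

There are at most $T^{2j}$ such $\kappa$ of size $j$, and each has $p_\kappa\le(2/d)^j$. Let $\kappa_0$ be the part of $\iota$ that uses the same channels as $\kappa$. Then $\mathbb E_\iota L_\kappa^\gamma=\mathbb E_R[L_{\kappa_0}L_\kappa^\gamma]$. By Hölder's inequality, this is at most the bound in (A.8) with $|A|=j$. Therefore
$$\mathbb E_RL^{1+\gamma}\le\sum_{j\ge0}\big(2T^2d^{-\gamma^3/2}\big)^j\to1,$$
since $d^{\gamma^3/2}\ge T^{5/2}$ by (C4). The Kullback–Leibler divergence of the mixture from $P_R$ is at most $\gamma^{-1}\log\mathbb E_RL^{1+\gamma}$, which tends to zero. Pinsker's inequality completes the proof. ∎

### Proof of Proposition 5.6

In both cases, the likelihood ratio to standard normal data is a mixture $L$ of products $\prod_tL_t$. Draw two independent components and put $\rho_t=\mathbb E_0[L_tL_t']-1$. By Hoeffding's decomposition, the projection of $L-1$ onto the statistics of degree $D$ has squared norm
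$$\mathbb E\sum_{1\le|I|\le D}\ \prod_{t\in I}\rho_t\le\sum_{j=1}^D\frac1{j!}\,\mathbb E\Big(\sum_t|\rho_t|\Big)^j,\tag{A.9}$$
where $I$ ranges over sets of time points.

Let $\Omega$ be the number of channels shared by the two components. In (a), facts (F3) and (F4) give $\sum_t|\rho_t|\le Cna^2(\Omega/s)^r$. In (b), where $r=2$, each shared channel is active at no more than $n$ time points. There it contributes at most $a(u)/s$ to $|\langle b_t,b_t'\rangle|$. Since $a(u)\to0$, (F4) gives $\sum_t|\rho_t|\le Cn\,a(u)^2(\Omega/s)^2$.

In either case, $\sum_t|\rho_t|\le\theta\Omega^r$ with $\theta D^{r-1}\to0$. By (F2), $\mathbb Ee^\Omega\le C$, so $\mathbb E\Omega^{rj}\le C(rj)!$. Thus (A.9) is at most $C\sum_{j\ge1}\{\theta(rD)^{r-1}\}^j$, which tends to zero. The Cauchy–Schwarz inequality proves the claim. ∎
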